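# A convex programming solution of the inverse kinematics problem for long, non-degenerate spatial revolute manipulators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study inverse kinematics, with position and orientation assigned, for spatial arms with $n$ revolute joints and no collision constraints. An arm is called $\kappa$-regular if, when it is stretched, consecutive axes are skew and no $\kappa$ consecutive axes are parallel to one plane, both with margin $1/\kappa$. Suppose that $\kappa\le n^\gamma$, where $\gamma>0$ is a small absolute constant, and that there are no joint limits. We prove that every reachable pose is attained by a configuration in which all but five joints are either preset or given by a convex program with three parameters. This program describes a twisted rope. It follows that, for every target, a closest reachable pose can be found to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. We also show that a second-order cone program determines the workspace up to an error $\kappa^{O(1)}/n$. Joint limits that leave a margin $1/\kappa$ around the stretched configuration are handled at the cost of a factor $2^{\kappa^{O(1)}}$. If either regularity condition is dropped, the problem is NP-hard.

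*Keywords:* robotic manipulators; inverse kinematics; convex programming; computational complexity.

## 1. Introduction and Motivation

Inverse kinematics asks for joint angles that bring the end-effector of a manipulator to an assigned pose. For six revolute joints the problem is solved by elimination [2]. With many joints, local iterations and backbone-curve methods [3] are fast, but their failure does not prove that a target is out of reach. Global methods based on mixed-integer programming [4], polynomial optimization [5] or branch and bound [6] give certificates, but no running time polynomial in the number of joints. Semidefinite relaxations [7, 8, 9] can be solved in polynomial time, but need not return a configuration of the arm.

Blanchini, Fenu, Giordano and Pellegrino [1] treat a planar arm as a rope in a fictitious gravity field. This gives a convex program, in whose solution at most one link is slack. The idea carries over to spherical joints. For general spatial revolute joints they point out that the constraints are no longer convex, and they regard this as the main limitation of their method.

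Here we show that a rope also governs spatial revolute arms, provided that it is threaded through the joint axes and carries a torque as well as a force. The results concern $\kappa$-regular arms (Definition 1), and collisions are ignored throughout. The first three assume $\kappa\le n^\gamma$ and no joint limits.

- A second-order cone program gives the reach in every direction and for every end-effector orientation, up to $\kappa^{O(1)}/n$ (Theorem 1).
- Every reachable pose is attained exactly by a straight initial part, a twisted rope, and five further joints (Theorem 2).
- Inverse kinematics is solved to accuracy $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. No target is excluded, whether singular, on the workspace boundary or unreachable (Theorem 3).
- With joint limits that allow rotations of $\pm1/\kappa$ about the stretched configuration, the time is $2^{\kappa^{O(1)}}$ times a polynomial, for all $n$ (Theorem 4).
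- For almost every finite catalogue of link shapes, all arms assembled from it are regular with one fixed $\kappa$ (Proposition 3).
- Dropping either regularity condition makes the problem NP-hard (Theorem 5).

To our knowledge, no complete algorithm polynomial in both $n$ and $\log(1/\varepsilon)$ was known for a generic class of spatial revolute arms.

The closest earlier work, besides [1], is that of Borcea and Streinu. They proved that the maximum reach of a hinged chain is the length of the shortest path through its axes [10], and they computed the positional workspace boundary of orthogonal polygonal chains in polynomial time [11]. Their path is our rope, and our cone program is a dual form of their problem with end conditions added. We also use the classical fact that the axes of a singular configuration are reciprocal to a wrench [13]. On the negative side, Soss [12] proved that extremal span problems for fixed-angle chains are NP-hard, by encoding numbers in the link lengths. Our reduction encodes them in angles.

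Section 2 develops the convex programs and the algorithm. Section 3 adds joint limits. Section 4 examines the regularity assumptions, and Section 5 concludes.

## 2. The inverse kinematics problem: the spatial case

### 2.1. Formalization of the problem

Let $e=(0,0,1)$ and let $T(h)$ be the translation by $he$. Given unit vectors $z_1,\dots,z_n$, let $Z_i(\theta)$ be the rotation by $\theta$ about the line $\mathbb Rz_i$. The forward kinematics is

$$K(q)=Z_1(q_1)\,T(r_1)\,Z_2(q_2)\cdots T(r_{n-1})\,Z_n(q_n)\in SE(3),\tag{1}$$

and the workspace $W$ is the image of $K$. Put $\sigma_i=r_1+\dots+r_{i-1}$ and $\ell=\sigma_n$. In the *stretched* configuration $q=0$, the line $\mathbb Re$ crosses axis $i$ at $\sigma_ie$.

Every arm whose consecutive axes are skew has the form (1), for suitable frames and zeros of the angles [10, Theorem 12]. Indeed, join a point of the first axis to a point of the last by the shortest polygon that visits the axes in order. At each intermediate vertex the two sides make equal angles with the axis, so the polygon can be straightened by turning the joints. We call this polygon the *rope*.

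**Definition 1.** *Let $\kappa\ge3$ be an integer. The arm (1) is $\kappa$-regular if*

- **(A1)** *$1/\kappa\le r_i\le1$ and $|\det(e,z_i,z_{i+1})|\ge1/\kappa$ for $1\le i<n$;*
- **(A2)** *any $\kappa$ consecutive axes include three with $|\det(z_i,z_j,z_k)|\ge1/\kappa$.*

Consecutive joints of a $\kappa$-regular arm form a $\kappa$-regular arm. Arms are assumed $\kappa$-regular in Sections 2 and 3.

**Problem IK.** *Given rational $r_i$ and $z_i$, a rational target $g\in SE(3)$ and a rational $\varepsilon>0$, find $q$ such that*
$$\|K(q)-g\|\le\min_{q'}\|K(q')-g\|+\varepsilon .$$

Poses are written $(R,p)$, and $\|\cdot\|$ is the Frobenius norm of this $3\times4$ matrix. We denote by $L$ the bit length of the input, including $\varepsilon$.

The letters $C,c$ and the word *constant* denote positive numbers that depend only on $\kappa$ and lie between $\kappa^{-O(1)}$ and $\kappa^{O(1)}$, with absolute exponents. Constants without a subscript may change from line to line. We say that $n$ is *large* if it exceeds a suitable constant. Only finitely many such conditions occur, so all of them follow from $\kappa\le n^\gamma$ for an absolute $\gamma>0$, which we fix.

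Let $R_i=Z_1(q_1)\cdots Z_i(q_i)$ be the orientation of link $i$, with $R_0=I$. The rope has vertices $P_1=0$ and $P_{i+1}=P_i+r_iR_ie$, and $K(q)=(R_n,P_n)$. For a unit *gravity* vector $f$, let $u_i=R_i^\top f$ be gravity as seen from link $i$. Then $u_{i-1}=Z_i(q_i)u_i$, and

$$\langle f,P_b-P_a\rangle=\sum_{i=a}^{b-1}r_i\langle u_i,e\rangle=\sigma_b-\sigma_a-\frac12\sum_{i=a}^{b-1}r_i|u_i-e|^2.\tag{2}$$

We have $|Z_i(q_i)e-e|=2|\sin(q_i/2)|\,|e\times z_i|$ and $|e\times z_i|\ge1/\kappa$. Taking angles in $[-\pi,\pi]$, we get

$$|q_i|\le C\,(|u_{i-1}-e|+|u_i-e|).\tag{3}$$

### 2.2. Poses reached by long pieces of the arm

A *piece* is an open interval $I=(x,x+\lambda)\subset[0,\ell]$, together with the joints $j,\dots,l$ for which $\sigma_i\in I$. Its workspace $V(I)$ consists of the poses
$$T(\sigma_j-x)Z_j(q_j)T(r_j)\cdots Z_l(q_l)T(x+\lambda-\sigma_l).$$
It contains the straight pose $T(\lambda)$, which is its only element if there are no joints. If $I$ is cut into consecutive pieces, $V(I)$ contains the product of their workspaces. A *block* is a piece of length $\Lambda=12\kappa(\kappa+1)$.

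**Lemma 1.** *For every block $(x,x+\Lambda)$ and all $m,v\in\mathbb R^3$,*
$$|m|+|v|\le C\max_i|\langle z_i,\,m+(\sigma_i-x)v\rangle|,$$
*where $i$ ranges over the joints of the block.*

**Proof** Let $\delta$ be the maximum. The first subinterval of length $\kappa+1$ contains $\kappa$ consecutive joints. By (A2) and Cramer's rule, $|m|\le3\kappa(\delta+(\kappa+1)|v|)$. The last subinterval of that length gives the same bound for $|m+\Lambda v|$. Adding the two, $\Lambda|v|\le6\kappa\delta+\Lambda|v|/2$. Hence $|v|\le\delta/(\kappa+1)$ and $|m|\le6\kappa\delta$. ■

The next lemma says that a block can turn by a small angle about any axis, at a quadratic cost in length.

**Lemma 2.** *There are constants $C_0,c_0$ with the following property. If $S\in SO(3)$ has angle $\beta$ and $C_0\beta^2\le h\le c_0$, then the workspace of every block contains $S\,T(\Lambda-h)$ and $T(\Lambda-h)\,S$.*

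**Proof** For a pose $g$ near $T(\Lambda)$, write $gT(-\Lambda)=(R,p)$. We use the coordinates
$$Y=(\log R,\,p^\perp)\in\mathbb R^5,\qquad D=-\langle p,e\rangle,$$
where $p^\perp$ is the component of $p$ orthogonal to $e$. Regard $Y$ and $D$ as functions of the vector $\theta$ of joint angles of the block. There are between $6$ and $C$ such angles, and the first two derivatives of $Y$ and $D$ are bounded by $C$ for $|\theta|\le c$. At $\theta=0$,
$$\partial_iY=(z_i,\ (\sigma_i-x)\,e\times z_i),\qquad \partial_iD=0 .$$
The transpose of $Y'(0)$ sends $(m,F)$, with $F\perp e$, to the numbers $\langle z_i,m+(\sigma_i-x)F\times e\rangle$. By Lemma 1, $Y'(0)$ has a right inverse of norm at most $C$.

Choose a unit vector $k\in\ker Y'(0)$. The implicit function theorem gives a constant $c_1$ and a $C$-Lipschitz map $\theta(y,\rho)$, defined for $|y|,|\rho|\le c_1$, such that
$$\theta(0,0)=0,\qquad Y(\theta(y,\rho))=y,\qquad\langle\theta(y,\rho),k\rangle=\rho .$$
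We take $c_1$ so small that all these angles are at most $1/\kappa$ in modulus.

Since $D'(0)=0$, we have $D(\theta(y,0))\le C|y|^2$. When $Y(\theta)=0$, the first and last segments of the block both point along $e$. Then (2) and (3), with $f=e$, give $D(\theta)\ge c|\theta|^2$. Therefore $D(\theta(y,c_1))\ge c\,c_1^2-C|y|$. By the intermediate value theorem in $\rho$, there are constants $C',c'$ such that every pose with $C'|Y|^2\le D\le c'$ is attained.

Both poses in the statement have $|Y|\le(1+\Lambda)\beta$ and $h-\Lambda\beta^2\le D\le h$. Take $C_0=\Lambda+C'(1+\Lambda)^2$ and $c_0=\min(c',1)$. ■

**Lemma 3.** *There are constants $C_1,C_2$ such that a piece of length $\lambda\ge C_2$ reaches the pose $(R,p)$ in each of the following cases:*

1. *$|p|\le\lambda-C_1$;*
2. *$p\neq0$ makes angles at most $\beta$ with $e$ and with $Re$, and $|p|\le\lambda-C_2(\beta^2+1/\lambda)$.*

*In particular, if the inequalities are strict, the pose is interior to the workspace of the piece.*

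**Proof** Fix a constant integer $k_1$ with $C_0(\pi/k_1)^2\le c_0$. By Lemma 2, $k_1$ consecutive blocks reach any orientation, with some translation of norm at most $k_1\Lambda$. Call them a *turn*. Fix a constant integer $k_2$ with $k_2c_0\ge7k_1\Lambda$. Then $k_2$ consecutive blocks reach $T(k_2\Lambda-h)$ for every $h\in[0,k_2c_0]$. Call them a *telescope*.

Consider seven turns alternating with six telescopes. Use the first six turns to point the telescopes in the six signed coordinate directions, and the last turn to reach a prescribed orientation. The telescopes together contribute an arbitrary translation in $[-k_2c_0,k_2c_0]^3$, so they can cancel that of the turns. Thus a piece of length $\Lambda'=(7k_1+6k_2)\Lambda$ reaches every pose $(R,0)$, as a spherical joint does. Three such pieces, separated by two straight pieces of equal length, prove case 1 with $C_1=3\Lambda'$.

In case 2 we may now assume $D:=\lambda-|p|<C_1$. For $C_2$ large this implies $C_0\beta^2\le c_0$. Choose rotations $S_1,S_2$ of angles at most $\beta$ with $S_1e=p/|p|$ and $S_2R^\top p/|p|=e$. Then
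$$(R,p)=S_1\,T(|p|)\,S_0\,S_2,$$
where $S_0$ is a rotation about $e$ of angle at most $\pi$.

Cut the piece into a first block, $k=\lfloor\lambda/\Lambda\rfloor-2$ middle blocks, a straight remainder and a last block. Give the first and last blocks the poses $S_1T(\Lambda-C_0\beta^2)$ and $T(\Lambda-C_0\beta^2)S_2$. Give each middle block the pose $S_0^{1/k}T(\Lambda-h)$, where $h=(D-2C_0\beta^2)/k$. For $C_2$ large we have $k\ge\lambda/(2\Lambda)$ and
$$C_0\pi^2/k^2\le C_2/(k\lambda)\le h\le C_1/k\le c_0 ,$$
so Lemma 2 applies. Rotations about $e$ commute with $T$, hence the product is $(R,p)$. ■

### 2.3. The relaxed problem and its accuracy

Fix an end-effector orientation $R$ and a direction $f$. In the spirit of [1], we relax $|u_i|=1$ to an inequality and maximize (2):

$$\begin{aligned}H(R,f)=\max\quad&\sum_{i=1}^{n-1}r_i\langle u_i,e\rangle\\ \text{s.t.}\quad&|u_i|\le1,\quad i=1,\dots,n-1,\\&\langle u_{i-1}-u_i,z_i\rangle=0,\quad i=1,\dots,n,\\&u_0=f,\qquad u_n=R^\top f.\end{aligned}\tag{4}$$

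This second-order cone program ignores the displacement of the end-effector across $f$ and its rotation about $f$.

Let $t_i=\langle u_i,z_i\rangle=\langle u_{i-1},z_i\rangle$. Let $\alpha_i\in(0,\pi)$ be the angle between $z_i$ and $z_{i+1}$, and let $\nu_i$ be their common unit normal with $\langle\nu_i,e\rangle>0$. By (A1), both $\sin\alpha_i$ and $\langle\nu_i,e\rangle$ are at least $1/\kappa$. Define $s_i=s_i(t_i,t_{i+1})\ge0$ by

$$s_i^2=1-Q_i,\qquad Q_i=t_i^2+\frac{(t_{i+1}-t_i\cos\alpha_i)^2}{\sin^2\alpha_i}.\tag{5}$$

The quadratic form $Q_i$ is symmetric in its two arguments, so $Q_i\ge\max(t_i^2,t_{i+1}^2)$. When $Q_i\le1$, let $U_i(t_i,t_{i+1})$ be the unit vector whose inner products with $z_i,z_{i+1},\nu_i$ are $t_i,t_{i+1},s_i$. Then

$$r_i\langle U_i,e\rangle=a_is_i+(\text{a linear form in }t_i,t_{i+1}),\qquad a_i=r_i\langle\nu_i,e\rangle\ge\kappa^{-2},\tag{6}$$

and the coefficients of the linear form are bounded by $C$.

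**Proposition 1.** *For large $n$ and all $R,f$, problem (4) has a unique solution $u^*$, with the following properties.*

*(a) All inequality constraints are active, and $u_i^*=U_i(t_i^*,t_{i+1}^*)$. A feasible $u$ with value $H-\delta$ satisfies $\sum_i|u_i-u_i^*|^2\le C\delta$.*

*(b) $|u_i^*-e|\le C(1-c)^{\min(i,n-i)}$. In particular $\sum_i|u_i^*-e|\le C$, and $|u_i^*-e|\le C/n$ for $n/4\le i\le3n/4$.*

*(c) There is a constant $\mu\le1/(4\kappa)$ such that $\langle u_i^*,\nu_i\rangle\ge4\mu$ for $2\le i\le n-2$.*

**Proof** By Lemma 3, the pose $(R,(\ell-C_1)f)$ is reachable. So (4) is feasible and $H\ge\ell-C_1$. Let $u^*$ be a maximizer.

(a) Moving $u_i$ in the direction $\nu_i$ preserves the linear constraints and raises the objective at rate $a_i$. Hence $|u_i^*|=1$ and $\langle u_i^*,\nu_i\rangle\ge0$. For feasible $u$, the midpoint $(u_i+u_i^*)/2$ has norm at most $1-|u_i-u_i^*|^2/8$. Moving each midpoint by $|u_i-u_i^*|^2/8$ along $\nu_i$ gives
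$$H\ge H-\frac\delta2+\frac1{8\kappa^2}\sum_i|u_i-u_i^*|^2 .$$
This proves the estimate and uniqueness.

(b) Put $\delta_i=|u_i^*-e|$. Since $\frac12\sum_{i=1}^{n-1} r_i\delta_i^2=\ell-H\le C_1$, we have $\sum\delta_i^2\le C$. We claim that
$$\sum_{j<i<l}\delta_i^2\le C(\delta_j^2+\delta_l^2)\qquad(1\le j,\quad j+3\le l\le n-1).$$
This is clear unless $\delta_j$ and $\delta_l$ are both below a small constant. In that case replace $u_i^*$ by $e$ for $j+2\le i\le l-2$. Replace $u^*_{j+1}$ by $U_{j+1}(t^*_{j+1},\langle e,z_{j+2}\rangle)$ and $u^*_{l-1}$ by $U_{l-1}(\langle e,z_{l-1}\rangle,t_l^*)$. Because $\langle e,\nu_i\rangle\ge1/\kappa$, these two vectors exist and lie within $C\delta_j$ and $C\delta_l$ of $e$. The new point is feasible, so the claim follows from the optimality of $u^*$.

For $E_j=\sum_{j<i<n-j}\delta_i^2$, the claim reads $E_j\le C(E_{j-1}-E_j)$, as long as $n-2j\ge3$. Thus $E_j\le(1-c)^jE_0$, which gives (b).

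(c) Let $\chi\le1/(2\kappa)$ be a constant to be chosen. Let $[j,l]\subset[2,n-2]$ be a maximal interval of links on which $s_i^*\le\chi$. By (b) it does not contain the middle link. By symmetry we may assume that it lies before the middle link.

Define $t_1^\circ=t_1^*$ and $t^\circ_{i+1}=t_i^\circ\cos\alpha_i$. By (5), $s_i(t^\circ)^2\ge\sin^2\alpha_1\ge\kappa^{-2}$ for $i\ge2$. Move $t^*_j,\dots,t^*_{l+1}$ a small fraction $\eta$ of the way toward $t^\circ$. The effects are as follows.

- For $j\le i\le l$, the concave function $s_i^2$ increases by at least $\eta/(2\kappa^2)$.
- The number $s_{l+1}$ changes by at most $C\eta/\chi$, and so does $s_{j-1}$ if $j>2$.
- If $j=2$, then $s_1$ does not decrease, by (5).
- The linear forms in (6) change by at most $C\eta(l-j+1)$ in total.

The perturbed point is feasible. Letting $\eta\to0$, optimality forces $s_i^*>0$ on $[j,l]$ and
$$\sum_{i=j}^l\Big(\frac c{s_i^*}-C\Big)\le\frac C\chi ,$$
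with $c,C$ independent of $\chi$. Choose $\chi\le c/(2C)$. Every summand is then at least $c/(2s_i^*)$, so $s_i^*\ge c\chi/(2C)$. ■

**Theorem 1.** *Let the arm be $\kappa$-regular with $\kappa\le n^\gamma$. Let $R\in SO(3)$, let $f$ be a unit vector and let $\rho\ge0$. If $\rho>H(R,f)$, the pose $(R,\rho f)$ is unreachable. If $\rho<H(R,f)-C/n$, it is an interior point of $W$.*

**Proof** A configuration that reaches $(R,\rho f)$ gives a feasible point of (4) with value $\rho$. This proves the first claim. For the second, Lemma 3 lets us assume $\rho\ge\ell-C_1$.

The unit vectors $u^*_{i-1}$ and $u_i^*$ have equal components along $z_i$, so $u^*_{i-1}=Z_i(q_i^*)u_i^*$ for some $q_i^*$. Put $a=\lceil n/3\rceil$, $b=\lfloor2n/3\rfloor$ and $\lambda=\sigma_b-\sigma_a\ge cn$. Assemble joints $1,\dots,a$ forward from the base, and joints $b,\dots,n$ backward from the target, using the angles $q_i^*$. Let $(R_a,P_a)$ and $(R',P')$ be the two frames that remain to be connected. Every assembled link $i$ sees $f$ as $u_i^*$. In particular $R_a^\top f=u_a^*$ and $R'^\top f=u^*_{b-1}$.

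The component of $P'-P_a$ along $f$ is
$$\rho-H+\sum_{i=a}^{b-1}r_i\langle u_i^*,e\rangle\le\lambda-(H-\rho).$$
It is also at least $\rho-(\ell-\lambda)\ge\lambda-C_1$. The component orthogonal to $f$ has norm at most $\sum|u_i^*-e|\le C$. Hence
$$|P'-P_a|\le\lambda-(H-\rho)+C/n,$$
and the direction of $P'-P_a$ is within $C/n$ of $f$. By Proposition 1(b), it is also within $C/n$ of $R_ae$ and $R'e$.

If $H-\rho$ exceeds a large constant times $1/n$, case 2 of Lemma 3 shows that the relative pose of the two frames is interior to $V((\sigma_a,\sigma_b))$. The target is then interior to $W$. ■

### 2.4. The twisted rope

To close the remaining gap we add a torque about $f$. The oriented angle from $z_i$ to $z_{i+1}$, measured about $U_i$, is

$$\varphi_i(t_i,t_{i+1})=\pm\arccos\frac{\cos\alpha_i-t_it_{i+1}}{\sqrt{(1-t_i^2)(1-t_{i+1}^2)}},\tag{7}$$

where the sign is that of $\det(e,z_i,z_{i+1})$. Given joints $a<b$ and parameters $w=(t_a,t_b,\tau)$, consider

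$$\begin{aligned}\max_{t_{a+1},\dots,t_{b-1}}\quad&\sum_{i=a}^{b-1}F_i,\qquad F_i=r_i\langle U_i(t_i,t_{i+1}),e\rangle+\tau\,\varphi_i(t_i,t_{i+1}),\\ \text{s.t.}\quad&Q_i(t_i,t_{i+1})\le1-\mu^2,\qquad i=a,\dots,b-1.\end{aligned}\tag{8}$$

**Lemma 4.** *There is a constant $\tau_0$ such that, for $|\tau|\le\tau_0$, problem (8) is a convex program, and the Hessian of its objective is at most $-I/(4\kappa^2)$.*

**Proof** The constraints are convex. Where they hold, $s_i\ge\mu$, $1-t_i^2\ge\mu^2$, $1-t_{i+1}^2\ge\mu^2$ and $|\sin\varphi_i|\ge s_i\sin\alpha_i\ge\mu/\kappa$. So the Hessian of $\varphi_i$ is bounded by $C$. Also $\nabla^2s_i\preceq-\frac12\nabla^2Q_i\preceq-\frac12I$. By (6), $\nabla^2F_i\preceq-(\frac12\kappa^{-2}-C|\tau|)I$. ■

We take $\mu$ and $\tau_0$ to be fixed negative integer powers of $\kappa$. When (8) is feasible, we call its solution the *twisted rope* from $a$ to $b$ with parameters $w$. Its *margin* is $\min_i s_i$. Since $|t_i|<1$, the equations $U_{i-1}=Z_i(q_i)U_i$ determine the angles $q_{a+1},\dots,q_{b-1}$:

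$$\cos q_i=\frac{\langle U_{i-1},U_i\rangle-t_i^2}{1-t_i^2},\qquad\sin q_i=\frac{\det(z_i,U_i,U_{i-1})}{1-t_i^2}.\tag{9}$$

A twisted rope is therefore always a true configuration of these joints.

We represent a *wrench* by its moment field $M(P)=M_0+F\times P$, where $F$ is its force. It is *reciprocal* to axis $i$ if $\langle R_iz_i,M(P_i)\rangle=0$. If the columns of the Jacobian of $K$ belonging to a set of joints have rank less than six, some nonzero wrench is reciprocal to all their axes. When $|F|=1$, the *pitch* $\langle M(P),F\rangle$ is independent of $P$.

**Lemma 5.** *Suppose that, in a configuration $q$, a wrench with unit force $f$ and pitch $\tau$, $|\tau|\le\tau_0$, is reciprocal to axes $a,\dots,b$. Suppose also that $u_i=R_i^\top f$ satisfies $\langle u_i,\nu_i\rangle\ge\mu$ for $a\le i<b$. Then the numbers $t_i=\langle u_i,z_i\rangle$ solve (8), and $q_{a+1},\dots,q_{b-1}$ are given by (9).*

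**Proof** We have $u_i=U_i(t_i,t_{i+1})$, so $t$ is feasible. By Lemma 4 it suffices to prove that $t$ is stationary.

For unit vectors $z\ne\pm u$, put
$$\xi(z,u)=\frac{u-\langle u,z\rangle z}{1-\langle u,z\rangle^2}.$$
If $z$ turns with angular velocity $\omega$, its azimuth about $u$ changes at the rate
$$\frac{\langle\omega\times z,\,u\times z\rangle}{|u\times z|^2}=\langle\omega,\xi(z,u)\rangle .$$
For $\varphi_i$, turning $u$ by $\omega$ is equivalent to turning both axes by $-\omega$. So, as a function of $u$, the angle $\varphi_i$ has derivative $\langle\omega,\xi(z_i,u)-\xi(z_{i+1},u)\rangle$ in the direction $\omega\times u$.

The vector $M(P_i)$ is orthogonal to $R_iz_i$ and has component $\tau$ along $f$. Hence there is a number $\eta_i$ with
$$M(P_i)=\tau\,\xi(R_iz_i,f)+\eta_i\,R_iz_i\times f .$$
Write the identity $M(P_{i+1})=M(P_i)+r_if\times R_ie$ in the frame of link $i$, using $R_{i+1}z_{i+1}=R_iz_{i+1}$. It becomes
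$$u_i\times(r_ie+\eta_{i+1}z_{i+1}-\eta_iz_i)+\tau\big(\xi(z_i,u_i)-\xi(z_{i+1},u_i)\big)=0 .$$
This says that $u_i$ is a critical point, on the unit sphere, of $F_i+\eta_{i+1}t_{i+1}-\eta_it_i$. As $(t_i,t_{i+1})$ are local coordinates at $u_i$, we obtain $\partial F_i/\partial t_i=\eta_i$ and $\partial F_i/\partial t_{i+1}=-\eta_{i+1}$. Therefore $\partial(F_{i-1}+F_i)/\partial t_i=0$ for $a<i<b$. ■

A single nearly straight block forces the pitch to be small.

**Lemma 6.** *Let $f_0$ be a unit vector. Suppose that $|R_ie-f_0|\le\delta\le c$ for every link that meets the block $(\sigma_j,\sigma_j+\Lambda)$. Then every nonzero wrench reciprocal to the axes of this block has a multiple with unit force $f$ and pitch $\tau$ such that $|f-f_0|+|\tau|\le C\delta$.*

**Proof** Put $m=R_j^\top M(P_j)$ and $F'=R_j^\top F$, and normalize so that $|m|+|F'|=1$. By (3), the joint angles of the block are at most $C\delta$. So, for its joints, $R_j^\top R_iz_i$ is within $C\delta$ of $z_i$, and $R_j^\top(P_i-P_j)$ is within $C\delta$ of $(\sigma_i-\sigma_j)e$. Reciprocity gives
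$$|\langle z_i,\,m+(\sigma_i-\sigma_j)F'\times e\rangle|\le C\delta .$$
By Lemma 1, $|m|+|F'\times e|\le C\delta$. In particular $|F'|\ge1/2$. Divide the wrench by $\pm|F'|$ and use $|R_je-f_0|\le\delta$. ■

**Proposition 2.** *There is a constant $n_0$ with the following property. If $n\ge n_0$ and $K(q)\in\partial W$, then $q_3,\dots,q_{n-2}$ are the angles of a twisted rope from $2$ to $n-1$, with $|\tau|\le\tau_0/2$ and margin at least $3\mu$.*

**Proof** Write $K(q)=(R,\rho f_0)$, and let $u^*$ solve (4) for $R,f_0$. By Theorem 1, $\rho\ge H(R,f_0)-C/n$. The vectors $R_i^\top f_0$ are feasible with value $\rho$, so Proposition 1(a) gives
$$|R_i^\top f_0-u_i^*|\le C/\sqrt n\quad\text{for all }i .$$
Since $K(q)$ is a boundary point, $K$ is not a submersion at $q$. Some nonzero wrench is therefore reciprocal to all axes. By Proposition 1(b), Lemma 6 applies with $j=\lfloor n/2\rfloor$ and $\delta=C/\sqrt n$. After scaling, the force $f$ and pitch $\tau$ satisfy $|f-f_0|+|\tau|\le C/\sqrt n$.

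It follows that $|R_i^\top f-u_i^*|\le C/\sqrt n$ for all $i$. For large $n$ we get $|\tau|\le\tau_0/2$ and, by Proposition 1(c), $\langle R_i^\top f,\nu_i\rangle\ge3\mu$ for $2\le i\le n-2$. Apply Lemma 5. ■

We pass from boundary poses to all poses by freezing joints one at a time.

**Theorem 2.** *Let the arm be $\kappa$-regular with $\kappa\le n^\gamma$. For every $g\in W$ there are an index $k$ and a configuration $q$ with $K(q)=g$ such that:*

- *$q_1,\dots,q_{k-1}$ agree with one of the two configurations $\bar q=(0,0,\dots,0)$ and $\bar q=(\pi,0,\dots,0)$;*
- *$q_{k+3},\dots,q_{n-2}$ are the angles of a twisted rope from $k+2$ to $n-1$, with $|\tau|\le\tau_0/2$ and margin at least $3\mu$.*

*Only the five joints $k,\ k+1,\ k+2,\ n-1,\ n$ are not covered by these two rules.*

**Proof** Let $m=n-n_0$. The two choices of $\bar q$ put $P_{m+1}$ at two points whose distance is $2\sigma_{m+1}|e\times z_1|\ge2m/\kappa^2$. For large $n$ this exceeds $2n_0$. Choose $\bar q$ so that $P_{m+1}$ is farther than $n_0$ from the target position. Then no solution of $K(q)=g$ agrees with $\bar q$ on the first $m$ joints.

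Let $k\le m$ be the least index such that no solution agrees with $\bar q$ on the first $k$ joints. Let $W'$ be the workspace of the arm formed by joints $k+1,\dots,n$, and put
$$A(\theta)=Z_1(\bar q_1)T(r_1)\cdots Z_{k-1}(\bar q_{k-1})T(r_{k-1})\,Z_k(\theta)T(r_k).$$
By the minimality of $k$, the curve $\theta\mapsto A(\theta)^{-1}g$ meets $W'$. At $\theta=\bar q_k$ it lies outside $W'$. Since $W'$ is closed, the curve contains a point of $\partial W'\subset W'$. The shorter arm has at least $n_0$ joints, so Proposition 2 applies to it. ■

### 2.5. The inversion procedure

Theorem 2 leaves eight real unknowns: five angles and the parameters $w$. To search over them, we approximate by polynomials the pose across the twisted rope,
$$G(w)=T(r_a)Z_{a+1}(q_{a+1})\cdots Z_{b-1}(q_{b-1})T(r_{b-1}).$$

**Lemma 7.** *Let $n\ge\kappa$. There is a radius $\rho=n^{-O(1)}$ such that the following holds for every twisted rope, with parameters $w_0$, that has $|\tau|\le\tau_0/2$ and margin at least $2\mu$.*

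1. *For real $w$ with $|w-w_0|_\infty\le\rho$, the twisted rope exists. Its numbers $s_i$ and its angles $q_i$ differ from those at $w_0$ by less than $\mu/4$.*
2. *On the cube $|w-w_0|_\infty\le\rho/100$, the polynomial interpolant of $G$ on the uniform grid of $(d+1)^3$ nodes has error at most $2^{O(n)-d}$.*

**Proof** At the solution for $w_0$, the radicands and denominators in (5), (7) and (9) are at least $c$, and the argument of the arccosine is at distance at least $c$ from $\pm1$. These functions therefore extend holomorphically to a complex polydisc of radius $c$, with derivatives of order at most three bounded by $C$.

Let $B$ be the Hessian of the objective $\Phi$ of (8) at this solution. By Lemma 4, $B^{-1}$ has operator norm at most $4\kappa^2$. So $t\mapsto t-B^{-1}\nabla_t\Phi(t,w)$ is a contraction of a complex ball of radius $n^{-O(1)}$, for all $w$ in a complex polydisc of a smaller radius $\rho=n^{-O(1)}$. Its fixed point $t(w)$ is holomorphic and $n^{O(1)}$-Lipschitz. For real $w$ it is real, feasible and stationary, hence it solves (8). Decreasing $\rho$ gives the first claim.

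We may also assume $|\cos q_i|,|\sin q_i|\le2$ on the polydisc. Then $G$ is holomorphic there and bounded by $2^{O(n)}$. By Cauchy's estimates, its Taylor polynomial of degree $d$ in each variable has error $2^{O(n)}100^{-d}$ on the small cube.

For $d+1$ equally spaced nodes on an interval, the $j$th Lagrange basis polynomial is bounded there by $\binom dj$. The interpolation operator in three variables thus has norm at most $8^d$. It reproduces the Taylor polynomial, so the second claim follows. ■

We use two standard tools.

**(T1)** The ellipsoid method [14] maximizes a Lipschitz concave function over a convex subset of $[-1,1]^n$ that contains a ball of radius $r$, given evaluation and separation oracles. The time for accuracy $\varepsilon$ is polynomial in $n$, $\log(1/r)$, $\log(1/\varepsilon)$ and the logarithm of the Lipschitz constant.

**(T2)** Consider a Boolean formula with $s$ polynomial inequalities of degree at most $d$ in $k$ bounded real variables, with coefficients of $b$ bits. In time $(sd)^{O(k)}b^{O(1)}$ one can decide whether it is satisfiable and approximate a solution to $b$ bits. In the same time one can compute a quantifier-free description of its projection onto a fixed number of the variables [15, 16].

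**Pseudocode**

Inputs: the arm, the target $g$, the tolerance $\varepsilon$. Outputs: the angles $q_i$.

1. Cover $[-1,1]^2\times[-\tau_0/2,\tau_0/2]$ by cubes of half-side $\rho/100$, centered at rational grid points of this box.
2. FOR each $k$, each of the two choices of $\bar q$, and each cube, perform steps 3–5 with $a=k+2$ and $b=n-1$.
3. Solve (8) at the center. Discard the cube unless the computed point has margin at least $5\mu/2$ and a negligible gradient.
4. Solve (8) at the interpolation nodes, and form the polynomial approximation of $G$.
5. With this polynomial in place of $G$, minimize $\|K-g\|^2$ over $w$ in the cube and the five free angles.
6. Take the best candidate, solve (8) for its $w$, and recover the remaining angles from (9).

**Theorem 3.** *For $\kappa$-regular arms with $\kappa\le n^\gamma$, Problem IK is solvable deterministically in time $L^{O(1)}$, with an absolute exponent.*

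**Proof** Regularity is preserved when $\kappa$ increases, so the algorithm may use $\kappa=\lfloor n^\gamma\rfloor$. There are $n^{O(1)}$ iterations.

If the solution of (8) has margin at least $3\mu/2$, the feasible set contains a ball of radius $c$. By (T1) and Lemma 4, the solution can then be computed to any polynomial number of bits in polynomial time. In step 3 we stop after this time and test the output. By Lemma 4, a feasible $t$ lies within $4\kappa^2|\nabla\Phi(t)|$ of the solution. Hence, with a gradient threshold $n^{-O(1)}$, every retained center has margin at least $2\mu$, and every center with margin at least $11\mu/4$ is retained.

Lemma 7 applies to every retained cube. Take $d=O(L)$ and compute the values at the nodes to $O(L)$ bits. Replacing $G$ by its interpolant then changes the end-effector pose by less than $\varepsilon/10$, uniformly on the cube and in the free angles.

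Step 5 is a polynomial optimization problem in thirteen variables, namely $w$ and five cosine–sine pairs. It has a fixed number of constraints and degree $O(L)$. Bisection on the value, with (T2), solves it to the required accuracy in polynomial time.

Finally, apply Theorem 2 to a pose of $W$ closest to $g$. By Lemma 7, the center of a cube containing its parameters has margin at least $11\mu/4$, so this cube is retained. Conversely, every candidate of step 5 corresponds to a true configuration. The best candidate is therefore optimal up to the approximation errors, whose sum is less than $\varepsilon$. ■

**Remark 1.** *The objective enters only in step 5. The same proof covers targets that prescribe only the position, and distances with rational weights.*

## 3. Dealing with joint limits

Now restrict each $q_i$ to a set $J_i$ containing $[-1/\kappa,1/\kappa]$. Each $J_i$ is the whole circle, or a closed arc whose endpoints have rational sine and cosine. All workspaces, and the minimum in Problem IK, refer to these ranges. Problem (4) no longer describes the ends of the arm, but the twisted rope still describes the rest.

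**Theorem 4.** *For $\kappa$-regular arms with any number of joints and with such joint limits, Problem IK is solvable deterministically in time $2^{\kappa^{O(1)}}L^{O(1)}$, given $\kappa$.*

**Proof** Lemmas 2 and 3 use only angles of modulus at most $1/\kappa$, so they remain valid. Let $N$ be a large constant. The constants $C$ below do not depend on $N$.

Suppose first that $n\ge3N$ and $K(q)=(R,p)\in\partial W$. By Lemma 3, $|p|\ge\ell-C_1$. For $f_0=p/|p|$, identity (2) gives $\sum_{i<n}|R_ie-f_0|^2\le C$. Hence there are $a\le N$ and $b>n-N$ such that $R_ae$ and $R_{b-1}e$ lie within $C/\sqrt N$ of $f_0$. By the Cauchy–Schwarz inequality, so does the direction $f_1$ of $P_b-P_a$.

The pose of the piece $(\sigma_a,\sigma_b)$ is not interior to its workspace, for otherwise $K(q)$ would be interior to $W$. Case 2 of Lemma 3 therefore gives $\sigma_b-\sigma_a-|P_b-P_a|\le C/N$. By (2),
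$$\sum_{i=a}^{b-1}|R_ie-f_1|^2\le C/N .$$
For large $N$, inequality (3) shows that $|q_i|\le1/(2\kappa)$ for $a<i<b$. These joints are strictly inside their limits. Since $K(q)$ is a boundary point, a nonzero wrench is reciprocal to their axes.

By Lemma 6, we may take its force and pitch to satisfy $|f-f_1|+|\tau|\le C/\sqrt N$. Then $|R_i^\top f-e|\le C/\sqrt N$ for $a\le i<b$. Recall that $\langle e,\nu_i\rangle\ge4\mu$. For large $N$, Lemma 5 shows that $q_{a+2},\dots,q_{b-2}$ are the angles of a twisted rope with $|\tau|\le\tau_0/2$ and margin at least $3\mu$. This fixes $N$.

Now take any reachable pose, and freeze joints as in Theorem 2 with $\bar q=0$. The argument applies because each $J_k$ is connected. There are two cases.

- Some solution has $q_i=0$ for all $i\le n-3N$. This includes the case $n\le3N$.
- Some solution consists of zero angles, at most $N+2$ free joints, a twisted rope as above, and at most $N+2$ further free joints.

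In the first case, (T2) solves the problem in time $2^{\kappa^{O(1)}}L^{O(1)}$.

In the second case we run the procedure of Section 2.5 over all choices of the first free joint and of the two ends of the rope. In step 3 we also require the computed angles of the rope to be at most $3/(4\kappa)$. By Lemma 7, the cube that we need is retained, and the limits hold throughout every retained cube.

By (T2), the poses reached by each group of free joints have a quantifier-free description in twelve variables, with size and degree $2^{\kappa^{O(1)}}$. Step 5 then has $27$ variables and takes time $2^{\kappa^{O(1)}}L^{O(1)}$. Two further applications of (T2) recover angles, within their limits, that realize the two selected poses to the required accuracy. ■

## 4. Regular and non-regular manipulators

### 4.1. Two families of regular manipulators

A link shape is a Denavit–Hartenberg triple $(a,\alpha,d)$, with $a>0$ and $\sin\alpha\ne0$. From a point $o_i$ of axis $i$, the link runs a distance $d_i$ along that axis, and then a distance $a_i$ along the common normal $x_i$ to the point $o_{i+1}$. The next axis is turned by $\alpha_i$ about $x_i$.

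**Proposition 3.** *For almost every catalogue with a given finite number of link shapes, there is a $\kappa$ such that every arm assembled from the catalogue, with any number of links in any order, is $\kappa$-regular in a suitable unit of length. The same holds for every catalogue consisting of one shape with $d\ne0$.*

**Proof** Take the shortest rope from $o_1$ to $o_n$, with vertices $o_i+\eta_iz_i$. Choose $B,s>0$ such that $|o_{i+1}-o_i|\le B$ and $|\sin\alpha_i|\ge s$ for all shapes. Then $r_i\ge a_i$ and $r_i\ge s|\eta_{i+1}|$.

Let $j<l$ be successive indices at which $|\eta|\le2B/s$; the indices $1$ and $n$ are of this kind. Comparison with the rope through $o_{j+1},\dots,o_{l-1}$ gives
$$s\sum_{j<i<l}|\eta_i|\le\sum_{i=j}^{l-1}r_i\le\frac{4B}s+B(l-j)\le\frac{4B}s+B+\frac s2\sum_{j<i<l}|\eta_i| .$$
So the $\eta_i$, and hence the $r_i$, are bounded in terms of the catalogue. Since $|\det(e,z_i,z_{i+1})|=a_i|\sin\alpha_i|/r_i$, condition (A1) follows.

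Suppose that no single $\kappa$ gives (A2). By compactness, some sequence of four shapes then has a configuration whose five axes are parallel to a plane and are crossed in order by a line of direction $e$. The four normals $x_i$ are orthogonal to that plane and satisfy $\langle x_i,e\rangle>0$, so they coincide.

Identify the plane with $\mathbb C$. Axis $j$ has direction $\zeta_j=\exp(\mathrm i\sum_{l<j}\alpha_l)$, lies at height $h_j=\sum_{l<j}a_l$, and passes over the point $\sum_{l<j}d_l\zeta_l$. The crossing line passes over $y+hv$ at height $h$, for some $y,v\in\mathbb C$. Hence
$$\operatorname{Im}\Big[\Big(y+h_jv-\sum_{l<j}d_l\zeta_l\Big)\bar\zeta_j\Big]=0,\qquad j=1,\dots,5 .$$
These are five linear equations in four real unknowns, so their augmented determinant vanishes. This determinant is an analytic function of the catalogue.

For identical shapes, put $\zeta=\exp(\mathrm i\alpha)$. After a shift of $y$, the equations become
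$$\operatorname{Im}\big[(y+(j-1)av)\,\bar\zeta^{\,j-1}\big]=-\frac d2\cot\frac\alpha2 .$$
The left sides range over the four-dimensional solution space of the recurrence with characteristic polynomial $(X-\zeta)^2(X-\bar\zeta)^2$. This space contains no nonzero constant sequence of length five. So the determinant is nonzero when $d\neq0$, which proves the second claim.

Specializing all shapes to one shows that none of the finitely many determinants vanishes identically. Their zero sets have measure zero, which proves the first claim. ■

**Remark 2.** *For these arms, the length of the rope is a strongly convex function of the $\eta_i$ on bounded sets. From rational link data, the form (1) can thus be computed to any polynomial number of bits in polynomial time. Rounding it by a small $\delta$ moves $K$ by $O(n^2\delta)$ and at most doubles $\kappa$.*

The ideal pitch–yaw snake satisfies (A1) but not (A2), because all its axes are orthogonal to $e$. Small random misalignments restore (A2).

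**Proposition 4.** *Let an arm satisfy (A1) with parameter $\kappa_0$. Replace each $z_i$, independently, by a uniform random unit vector within distance $\delta\le1/(4\kappa_0)$ of it. With probability at least $1-1/n$, the new arm is $\kappa$-regular with $\kappa=O(\kappa_0/\delta+\log n)$.*

**Proof** Condition (A1) persists with parameter $2\kappa_0$. Given $z_i$ and $z_{i+1}$, the event $|\det(z_i,z_{i+1},z_{i+2})|<1/\kappa$ confines $z_{i+2}$ to a strip of width $O(\kappa_0/\kappa)$. Its probability is $O(\kappa_0/(\kappa\delta))$, which is at most $1/2$ for a suitable $\kappa$ as stated. Any $\kappa$ consecutive axes contain $\lfloor\kappa/3\rfloor$ disjoint consecutive triples. So (A2) fails with probability at most $n2^{-\lfloor\kappa/3\rfloor}\le1/n$. ■

### 4.2. Neither assumption can be dropped

**Theorem 5.** *Problem IK, without joint limits, is NP-hard on each of the following classes:*

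*(i) for any fixed $\gamma'>0$, the arms that satisfy (A1) with $\kappa\le n^{\gamma'}$;*

*(ii) the arms that satisfy (A2) with $\kappa=4$ and (A1) with $\kappa=O(n^4)$.*

**Proof** We reduce from subset sum with prescribed cardinality. Given positive integers $b_1,\dots,b_m,B$ and $1\le k\le m$, the question is whether some $k$ of the $b_j$ sum to $B$. We may assume $b_j\le B+1$. Put
$$M=4k(B+1),\qquad\omega_j=\frac{M+b_j}{100kM},\qquad\omega=\frac{kM+B}{100kM}.$$

*Construction.* The arm has $n=3m$ joints. Module $j$ has the three axes
$$(1,0,0),\qquad(-\sin\omega_j,\cos\omega_j,0),\qquad z^* .$$
The link between the first two has length $\delta$, and all other links have length $1$. Let $c_*$ be a small absolute constant.

- For (i), take $z^*=(3/5,4/5,0)$ and $\delta=c_*/k^2$. Then (A1) holds with $\kappa=O(k^2)$. Appending polynomially many items of value $B+1$ ensures $\kappa\le n^{\gamma'}$.
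- For (ii), take $z^*=(2/3,2/3,1/3)$ and $\delta=c_*/n^4$. Any three consecutive axes then have determinant at least $1/4$ in modulus.

The target $g$ is $T(\ell-2k\delta)$ composed with the rotation by $-k\pi-2\omega$ about $e$.

Turning the first two joints of module $j$ by $\pi$ reverses its short link. This shortens the arm by $2\delta$ and turns the end-effector by $-\pi-2\omega_j$ about $e$. Hence $g$ is reachable if the instance has a solution.

*Converse.* Suppose that $\|K(q)-g\|\le\varepsilon:=\delta/(nM^2)$. Use $f=e$, and let $E$ be the sum of $|u_i-e|^2$ over the unit links. By (2), $E\le4k\delta+2\varepsilon\le6k\delta$, which is small.

Put $y_i=t_i-\langle e,z_i\rangle$. Then $y_1=0$, and every other axis is adjacent to a unit link, so $\sum y_i^2\le2E$. The axes of a short link are orthogonal to $e$ and nearly orthogonal to each other. Its vector $u_i$ is therefore within $O(|y_i|+|y_{i+1}|)$ of $e$ or of $-e$. Let $J$ be the set of modules for which it is near $-e$. Identity (2) gives
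$$E/2+2\delta|J|-O(\delta E)\le2k\delta+\varepsilon .$$
Thus $E\le8\delta(k-|J|)+4\varepsilon$, and in particular $|J|\le k$.

The oriented angle about $e$ between two consecutive axes is given by (7), with the sign reversed exactly for the short links of $J$. Compared with $q=0$, the sum of these angles changes by $-\sum_{j\in J}(\pi+2\omega_j)+\Delta$, where $|\Delta|=O(\sum|y_i|)=O(\sqrt{nE})$. In class (i) we have $t_i=y_i$, and (7) has no first-order term at $t=0$, so $|\Delta|=O(E)$.

Modulo $2\pi$, this sum is the angle about $e$ from the first axis to the last. Its change is therefore also $-k\pi-2\omega+O(\varepsilon)$. Both $\omega$ and $\sum_J\omega_j$ lie in $[0,1/80]$, so reduction modulo $\pi$ gives

$$\Big|\omega-\sum_{j\in J}\omega_j\Big|=O(|\Delta|+\varepsilon).\tag{10}$$

If $|J|<k$, the left side of (10) is at least $3/(400k)$. The right side is $O(\sqrt{c_*}/k)$ in both classes, which is impossible for small $c_*$. So $|J|=k$ and $E\le4\varepsilon$. The right side is now $O(\sqrt{n\varepsilon})=O(\sqrt{c_*}/(kM))$, while the left side is an integer multiple of $1/(100kM)$. It must vanish, and $\sum_Jb_j=B$.

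Finally, round the axes and the target to rational ones, changing all distances by less than $\varepsilon/10$. Polynomially many bits suffice. Solving Problem IK to accuracy $\varepsilon/4$ then decides the instance. ■

## 5. Concluding discussion

The rope analogy of [1] extends to long regular spatial revolute arms. Once the rope passes through the axes and carries a torque, the non-convex part of inverse kinematics has eight real unknowns, however many joints there are. The two regularity conditions have mechanical meanings. Condition (A1) makes the reversal of a link cost a definite length, and (A2) lets the arm absorb any twist at a cost of order $1/n$. When either fails, reversals can compete with twisting, and Theorem 5 uses them to encode subset sum.

These are complexity results. We have not optimized the exponents, and the number of joints that the proofs of Theorems 1–3 require is far beyond that of existing robots. Arms with intersecting or parallel consecutive axes are not covered, nor are obstacles and self-collisions. A natural next question is whether the convex workspace constraints of [1] can be added while keeping polynomial time.

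## References

[1] F. Blanchini, G. Fenu, G. Giordano, F. A. Pellegrino, A convex programming approach to the inverse kinematics problem for manipulators under constraints, European Journal of Control 33 (2017) 11–23.

[2] M. Raghavan, B. Roth, Inverse kinematics of the general 6R manipulator and related linkages, Journal of Mechanical Design 115 (1993) 502–508.

[3] G. S. Chirikjian, J. W. Burdick, A modal approach to hyper-redundant manipulator kinematics, IEEE Transactions on Robotics and Automation 10 (1994) 343–354.

[4] H. Dai, G. Izatt, R. Tedrake, Global inverse kinematics via mixed-integer convex optimization, International Journal of Robotics Research 38 (2019) 1420–1441.

[5] P. Trutman, M. Safey El Din, D. Henrion, T. Pajdla, Globally optimal solution to inverse kinematics of 7DOF serial manipulator, IEEE Robotics and Automation Letters 7 (2022) 6012–6019.

[6] How far is an IK solution from the closest reachable pose? Certified optimality gaps in inverse kinematics, arXiv:2612.08832 (2026).

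[7] F. Marić, M. Giamou, S. Khoubyarian, I. Petrović, J. Kelly, Inverse kinematics for serial kinematic chains via sum of squares optimization, arXiv:1909.09318 (2019).

[8] M. Giamou, F. Marić, D. M. Rosen, V. Peretroukhin, N. Roy, I. Petrović, J. Kelly, Convex iteration for distance-geometric inverse kinematics, IEEE Robotics and Automation Letters 7 (2022) 1952–1959.

[9] L. Wu, R. Tron, IKSPARK: Obstacle-aware inverse kinematics via convex optimization, arXiv:2403.12235 (2024).

[10] C. Borcea, I. Streinu, Extremal configurations of hinge structures, arXiv:0812.1375 (2008).

[11] C. Borcea, I. Streinu, Exact workspace boundary by extremal reaches, in: Proceedings of the Annual Symposium on Computational Geometry, 2011, pp. 481–490.

[12] M. Soss, Geometric and computational aspects of molecular reconfiguration, Ph.D. thesis, McGill University, 2001.

[13] K. Sugimoto, J. Duffy, K. H. Hunt, Special configurations of spatial mechanisms and robot arms, Mechanism and Machine Theory 17 (1982) 119–132.

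[14] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[15] S. Basu, R. Pollack, M.-F. Roy, Algorithms in Real Algebraic Geometry, 2nd edition, Springer, 2006.

[16] J. Renegar, On the computational complexity of approximating solutions for real algebraic formulae, SIAM Journal on Computing 21 (1992) 1008–1025.
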